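\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\so}{\mathfrak{so}(n)}

\title{HiddenSpin: replacing Gaussian matrices in every efficient algorithm\\ with $n^{3/2+\epsilon}$ operations per product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structured random matrices serve as fast substitutes for Gaussian matrices, but their guarantees are usually proved one application at a time. We give a substitute that is valid for all efficient algorithms at once. Assuming the planted clique conjecture, we construct for every $\epsilon>0$ a random real $n\times n$ matrix that can be sampled, stored and applied to a vector with $O(n^{3/2+\epsilon})$ operations, and that no polynomial-size circuit distinguishes from a Gaussian matrix with non-negligible advantage, even after reading all its entries. The same holds for Haar rotations. The whole clique exponent turns into a speedup: hardness for cliques of size $n^{\alpha}$ gives cost $n^{2-\alpha+\epsilon}$. To our knowledge, truly subquadratic real matrices of this kind were previously available only by conjecturing that a particular fast construction is pseudorandom. We also obtain a natural proofs barrier for real linear circuits. Finally, assuming that learning parity with noise is hard, we give pseudorandom $\pm1$ matrices whose exact products with integer vectors take time $n^2/2^{\Omega(\sqrt{\log n})}$.
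\end{abstract}

\section{Introduction}

Let $\mathcal A$ be a randomized algorithm that draws a matrix $G$ with independent $\mathcal N(0,1)$ entries and spends most of its time multiplying vectors by it. Random feature maps, locality-sensitive hashing, random projection trees and sketched optimization all fit this description. For an $n\times n$ matrix, each product and the storage cost $\Theta(n^2)$.

Choromanski, Fagan, Gouy-Pailler, Morvan, Sarl\'os and Atif \cite{triplespin} asked for one structured family that can replace $G$ in such algorithms generically. Their \textit{TripleSpin} theorem compares a few rows of the structured and the Gaussian matrix, on a low-dimensional subspace fixed in advance, with inverse-polynomial error. It does not cover an algorithm that looks at the whole matrix, or one that chooses its next vector after seeing earlier products, as iterative methods do.

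No statistical guarantee can cover all such algorithms, because a matrix with a short description is far from Gaussian in total variation. The natural goal is that no \emph{efficient} algorithm can notice the replacement. Matrices that have this property and admit fast products are called \emph{trapdoored} \cite{vz,bn}. Some hardness assumption is unavoidable, since their existence implies $\mathrm P\ne\mathrm{NP}$ \cite{psv}.

We construct trapdoored Gaussian matrices from the planted clique conjecture. We call them \textit{HiddenSpin}-matrices. They cost $O(n^{3/2+\epsilon})$ operations per product, and they change the success probability of every polynomial-time algorithm by $n^{-\omega(1)}$ (Theorems \ref{thm:main} and \ref{thm:alg}). There is no restriction on the number of vectors, on their span, or on adaptivity.

The construction adds up many $k\times k$ blocks, placed on secret rows and columns, with $k$ nearly $\sqrt n$. Each block covers about $k^2$ entries but costs only about $k$ operations. We show that no efficient test notices when the content of a block is exchanged for truly Gaussian content. After all exchanges the sum is Gaussian, but with the wrong covariance, because the blocks cover the entries unevenly. A short random walk on the rotation group removes this defect.

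The results are asymptotic and we report no experiments. We do not reach near-linear time; Remark \ref{rem:limit} explains why this method stops at the exponent $3/2$.

\section{Related work}

Fast transforms have been analysed for dimension reduction \cite{ac,ors,jpsss}, kernel approximation \cite{fastfood} and hashing \cite{ailrs}. These results are unconditional and give near-linear time, but each concerns a specific property of the matrix.

Trapdoored matrices were defined by Vaikuntanathan and Zamir \cite{vz} and by Braverman and Newman \cite{bn}. Over finite fields they follow from learning parity with noise (LPN), by adding a sparse matrix to a low-rank one. This construction does not carry over directly to the reals, where a low-rank component is visible in the spectrum. For the reals, \cite{vz} conjectures that $n\,\mathrm{polylog}(n)$ steps of Kac's walk are indistinguishable from a Haar rotation. Pillai, Smith and Vaikuntanathan \cite{psv} proved this against low-degree polynomials; see \cite{bjn} for a finite-field counterpart. Such bounds do not by themselves imply hardness against all efficient tests \cite{mao}. Our matrices are slower than that candidate, but their security is reduced to a problem studied since \cite{jerrum,kucera}.

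Several of our tools have close predecessors. Hirahara and Shimizu \cite{hs} amplified the hardness of planted clique by self-reductions. Nagda and Raghavendra \cite{nr} showed that, under the conjecture, efficient tests for planted clique do no better than low-degree polynomials. Our Lemma \ref{lem:lowdeg} is a Gaussian version of their result for arbitrary planted patterns, and it uses their idea of removing the low-degree part of a test and then applying noise. The passage from graphs to Gaussian matrices follows \cite{mawu,bbh}, and hidden patterns other than cliques appear in \cite{abikn}. Proposition \ref{prop:mix} uses the local coupling method that Oliveira \cite{oliveira} applied to Kac's walk. The bit matrices of Section \ref{sec:bits} are the LPN matrices of \cite{vz,bn}; we multiply by them over the integers using the polynomial method of \cite{bt,williams}.

\section{The \textit{HiddenSpin}-family}\label{sec:family}

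We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the spectral, Frobenius and largest-entry norms. A quantity is \emph{negligible} if it is $n^{-\omega(1)}$. Two sequences of random strings are \emph{indistinguishable} if every family of polynomial-size circuits has negligible advantage in telling them apart. We write $[Y]_b$ for the $n\times n$ matrix $Y$ with its entries clipped to $[-n,n]$ and rounded to the nearest multiple of $2^{-b}$.

Fix $0<\alpha<1/2$, $0<\epsilon\le1/2$, and an integer precision $b=b(n)$ with $\log^2n\le b\le n^{o(1)}$. Put
\[
k=\lfloor n^\alpha\rfloor,\quad \gamma=\frac\epsilon5,\quad q=\frac{k(k-1)}{2n(2n-1)},\quad N=\Big\lceil \frac{n^{4\gamma}}q\Big\rceil,\quad \lambda=b^2,\quad J=\lambda^3,\quad \kappa=\sum_{j=0}^J4^{-j}.
\]
Let $t>0$ be the absolute constant of Proposition \ref{prop:mix}.

\begin{definition}[bidiagonal model]
$B_m$ is the $m\times m$ lower bidiagonal matrix with independent entries $\chi_m,\dots,\chi_1$ on the diagonal and $\chi_{m-1},\dots,\chi_1$ below it, whose first row and first column are then multiplied by independent random signs.
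\end{definition}

If $O_1,O_2$ are independent Haar matrices in $SO(m)$, then $O_1B_mO_2$ is a standard Gaussian matrix. Indeed, $B_m$ has the singular values of one \cite{de}, and the two signs extend Haar measure from $SO(m)$ to $O(m)$.

\begin{definition}[core]
A \emph{Kac step} is a rotation by a uniform angle in a uniformly chosen coordinate plane. A \emph{core} is a matrix $P=K_1B_kK_2$, where $K_1$ and $K_2$ are independent products of $\lceil k\log^2n\rceil$ Kac steps in $\R^k$.
\end{definition}

\begin{definition}[hidden block]
Draw a uniform $k$-subset $S\subseteq[2n]$, random signs $\sigma_1,\dots,\sigma_{2n}$ and a core $P$. Let $\ell(i)\in[k]$ be the residue of $i$ modulo $k$. A \emph{hidden block} is the product $X=M_3PM_1$, where row $i$ of $M_3\in\R^{n\times k}$ is $\sigma_i1[i\in S]\,e_{\ell(i)}^{T}$ and column $j$ of $M_1\in\R^{k\times n}$ is $\sigma_{n+j}1[n+j\in S]\,e_{\ell(j)}$. Thus
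\begin{equation}\label{eq:block}
X_{ij}=\sigma_i\sigma_{n+j}P_{\ell(i),\ell(j)}\,1[i\in S,\ n+j\in S].
\end{equation}
\end{definition}

A given entry is covered by a block with probability $q$. The family is built in four steps, using independent copies throughout.

\begin{framed}
\noindent\textbf{Step 1.} A \emph{layer} is $Z=(qN)^{-1/2}(X_1+\dots+X_N)$, where the $X_l$ are hidden blocks.

\noindent\textbf{Step 2.} A \emph{stack} is $F=\sum_{j=0}^{J-1}2^{-j}Z_j$, where the $Z_j$ are layers. Put $\xi(F)=(F-F^T)/\sqrt{2\kappa n}$.

\noindent\textbf{Step 3.} A \textit{HiddenSpin}-rotation is $Q=\mathrm{Exp}(t\xi(F_\lambda))\cdots\mathrm{Exp}(t\xi(F_1))$, where the $F_i$ are stacks and $\mathrm{Exp}(Y)=\sum_{j=0}^{\lambda}Y^j/j!$.

\noindent\textbf{Step 4.} A \textit{HiddenSpin}-matrix is $M=Q_1B_nQ_2$, where $Q_1,Q_2$ are \textit{HiddenSpin}-rotations.
\end{framed}

\begin{lemma}\label{lem:cost}
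The matrices $M$ and $Q$ can be sampled and stored, and they and their transposes can be applied to any vector by a linear circuit, with $O(n^{2-\alpha+\epsilon})$ operations.
\end{lemma}

\begin{remark}
We count one operation for an arithmetic step, a sine or cosine, or the draw of a uniform or $\chi$ variable. Except with negligible probability, errors in the coefficients and the arithmetic are amplified by at most $n^{O(\lambda^2)}$. So $n^{o(1)}$ bits per number suffice, and the same bound holds for bit operations.
\end{remark}

\subsection{Stacking \textit{HiddenSpin}-matrices}

For an $m\times n$ matrix with $m\le n$, place $\lceil n/m\rceil$ independent $m\times m$ \textit{HiddenSpin}-matrices side by side and discard the extra columns. A product then costs $O(nm^{1-\alpha+\epsilon})$ instead of $mn$. Tall matrices are obtained by transposition.

\section{Computing with bit matrices}\label{sec:bits}

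One aim of \cite{triplespin} was to use purely discrete matrices. A generic replacement is possible for $\pm1$ matrices too, under a different assumption and with a smaller gain.

\begin{assumption}[LPN, quasi-polynomial hardness]\label{as:lpn}
There is $0<\nu<1$ such that the following holds for every constant $C$ and all large $r$. Let $w=2^{C\log^2r}$ and $n\le w$. Let $A\in\mathbb F_2^{n\times r}$ and $s\in\mathbb F_2^r$ be uniform, and let $e$ have independent Bernoulli$(r^{-\nu})$ entries. Then no circuit of size $w$ distinguishes $(A,As+e)$ from a uniform pair with advantage $1/w$.
\end{assumption}

\begin{theorem}[bit matrices]\label{thm:bits}
Under Assumption \ref{as:lpn} one can sample in polynomial time a matrix $M\in\{\pm1\}^{n\times n}$ that is indistinguishable from a uniform one, together with a data structure that computes $Mx$ exactly in time $n^2/2^{\Omega(\sqrt{\log n})}$ for every integer vector $x$ with $O(\log n)$-bit entries.
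\end{theorem}

\section{Theoretical results}

\begin{assumption}[$\mathrm{PC}(\alpha)$]
For every family of polynomial-size circuits and all large $n$, the advantage in distinguishing $\mathbb G(2n,1/2)$ from the same graph with a clique planted on a uniform set of $\lfloor n^\alpha\rfloor$ vertices is at most $1/3$.
\end{assumption}

The planted clique conjecture, in its non-uniform form, asserts $\mathrm{PC}(\alpha)$ for every $\alpha<1/2$. It only rules out a constant advantage. Our conclusions rule out every inverse-polynomial advantage.

\begin{theorem}[trapdoored Gaussian and Haar matrices]\label{thm:main}
Assume $\mathrm{PC}(\alpha)$, and let $M$ and $Q$ be as in Section \ref{sec:family}. Let $G$ be a standard Gaussian $n\times n$ matrix and $O$ a Haar matrix in $SO(n)$. Then $[M]_b$ is indistinguishable from $[G]_b$, and $[Q]_b$ is indistinguishable from $[O]_b$.

In particular, under the planted clique conjecture, for every $\epsilon>0$ there are trapdoored Gaussian and Haar matrices whose sampling, storage and products cost $O(n^{3/2+\epsilon})$.
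\end{theorem}

Hardness for cliques of any polynomial size, however small, already gives a truly subquadratic cost. The next theorem states the generic replacement principle.

\begin{theorem}[structured algorithms]\label{thm:alg}
Assume $\mathrm{PC}(\alpha)$. Let $\mathcal A$ be a polynomial-time algorithm that uses independent Gaussian matrices with dimensions between $n^{\Omega(1)}$ and $n$. It may read their entries to $b$ bits. It may also adaptively request their products, or those of their transposes, with unit vectors; each coordinate of an answer carries an independent uniform error in $[-2^{-b/2},2^{-b/2}]$.

Replace the matrices by stacked \textit{HiddenSpin}-matrices. Then for every sequence of polynomial-size datasets and every success criterion decidable by polynomial-size circuits, the probability of success changes by a negligible amount.
\end{theorem}

\begin{remark}
The theorem covers kernel approximation errors, collision probabilities of hash functions, and the number of iterations of a sketched optimization method, also when one sketch is reused in all iterations. Since success probabilities are preserved, such Gaussian guarantees transfer with their constants.
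\end{remark}

Natural proofs for linear maps over finite fields were studied by Raz \cite{raz}. We obtain a barrier over the reals.

\begin{corollary}\label{cor:natural}
Assume the planted clique conjecture and let $\epsilon>0$. If a family of polynomial-size circuits rejects $[Y]_b$ for every matrix $Y$ that has a real linear circuit with $n^{3/2+\epsilon}$ gates, then it accepts $[G]_b$ with negligible probability.
\end{corollary}

\begin{remark}\label{rem:limit}
A block of side $k$ saves a factor of about $k$. Our reduction hides every pattern on such a block, including a constant one. A constant pattern with entries of order one is found by the top singular vector once $k\gg\sqrt n$. Larger blocks would therefore need an argument that uses the content of the block.
\end{remark}

\section{Appendix}

This appendix proves the statements in the order in which they appear.

\subsection{Proof of Lemma \ref{lem:cost}}

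Only the signs indexed by $S$ are needed. A hidden block is therefore sampled, stored and applied with $O(k\log^2n)$ operations, and a stack costs $O(Jn+JNk\log^2n)=n^{2-\alpha+4\gamma+o(1)}$. By Horner's rule, a product with $M$ or $Q$ uses $O(\lambda^2)=n^{o(1)}$ products with stacks or their transposes. Finally, $4\gamma<\epsilon$. \qed

\subsection{Proof of Theorem \ref{thm:bits}}

Let $L=\lfloor\frac14\sqrt{\log_2n}\rfloor$ and $r=2^L$. Draw uniform $A\in\mathbb F_2^{n\times r}$ and $W\in\mathbb F_2^{r\times n}$, and a matrix $E$ with Bernoulli$(r^{-\nu})$ entries. In the negligible event that $E$ has more than $2n^2r^{-\nu}$ ones, set $E=0$. Put $M_{ij}=(-1)^{(AW+E)_{ij}}$. Since $n=2^{O(\log^2r)}$, replacing the columns one at a time shows that $M$ is indistinguishable from uniform.

Let $C$ be $AW$ read as an integer $0/1$ matrix. Outside the support of $E$ we have $M_{ij}=1-2C_{ij}$, and the corrections on that support are stored explicitly. After splitting $x$ by sign and by binary digit, it remains to compute $Cx$ for $x\in\{0,1\}^n$. Expanding $\prod_{u}(1-2A_{iu}W_{uj})$ gives
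\[
C_{ij}\equiv\sum_{I\subseteq[r],\ 1\le|I|\le L}(-2)^{|I|-1}\prod_{u\in I}A_{iu}\prod_{u\in I}W_{uj}\pmod{2^L}.
\]
The sum has $D\le r^L\le n^{1/16}$ terms.

Split the columns into $n'=\lceil n/(r-1)\rceil$ groups of size at most $r-1$. The sum of $C_{ij}x_j$ over a group lies in $[0,2^L)$, so its residue modulo $2^L$ determines it. These residues, for all rows and groups, come from one product of an $n\times D$ matrix with a $D\times n'$ matrix. The two factors can be formed in time $nD\,\mathrm{polylog}(n)$, with entries in $\{0,1\}$ and $[0,2^L)$ respectively. Their integer product has entries below $n$, so it can be computed modulo a prime between $n$ and $2n$.

Over such a field, an $n'\times D$ by $D\times n'$ product with $D\le(n')^{0.1}$ takes $(n')^2\mathrm{polylog}(n)$ operations \cite{copp,williams}. We need at most $r$ of these. The total time is $n^2(r^{-1}+r^{-\nu})\,\mathrm{polylog}(n)$. \qed

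\subsection{Proof of Theorem \ref{thm:main}}

The proof has three parts. First we show that, in the presence of Gaussian noise, an efficient test sees only the low moments of a hidden block. A core has Gaussian low moments, so it can be exchanged for a Gaussian matrix. Second, we dispense with the noise: in a stack, each layer is covered by the next one, and the last layer is too small to matter. This makes a stack indistinguishable from a Gaussian matrix whose covariance is only roughly isotropic. Third, we prove unconditionally that products of exponentials of such matrices converge quickly to Haar measure.

Throughout we assume $\mathrm{PC}(\alpha)$, $n$ is large, and $\theta=1/\log n$. Different random objects are independent unless stated otherwise.

\subsubsection{Efficient tests}

\begin{definition}
An \emph{efficient test} is a sequence of measurable functions $f=f_n:\R^{D}\to[-1,1]$, $D\le n^{O(1)}$, with the following property. For every constant $c$ there is a randomized polynomial-size circuit which, given $y$ with $\|y\|_\infty\le2^{n^c}$ to a suitable polynomial number of bits, computes $f(y)$ within $n^{-c}$ with probability at least $1-n^{-c}$. We write $Y\approx Y'$ if $\E f(Y)-\E f(Y')$ is negligible for every efficient test $f$.
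\end{definition}

Polynomially many real parameters can be built into a test, by storing enough of their bits. A test can be averaged over efficiently samplable randomness, by taking an empirical mean. If a family of tests has common polynomial size bounds, then choosing the worst member for each $n$ gives an efficient test. For this reason the estimates below hold uniformly over such families, and they can be summed over polynomially many steps.

For $T\in\R^{n\times n}$ and a uniform $k$-subset $S\subseteq[2n]$, let
\[
(T_S)_{ij}=T_{ij}\,1[i\in S,\ n+j\in S].
\]
Let $\mathcal G$ be a standard Gaussian vector indexed by the unordered pairs in $[2n]$, and let $1_S$ be the indicator of the pairs inside $S$.

\begin{lemma}\label{lem:gauss}
Every efficient test $\psi$ with values in $[0,1]$ satisfies $|\E\psi(\mathcal G+\theta1_S)-\E\psi(\mathcal G)|\le0.35$.
\end{lemma}

\begin{proof}
Let $\phi$ be the standard normal density, and let $\phi_1$ be the density of $\mathcal N(\theta,1)$ conditioned on being at most $1/(2\theta)$. The conditioning removes negligible mass, and $\phi_1/\phi\le e^{1/2}(1+o(1))<2$. Hence $\phi_0=2\phi-\phi_1$ is a probability density. Both densities can be sampled by rejection from $\phi$.

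Replace each edge of a graph by a sample from $\phi_1$ and each non-edge by a sample from $\phi_0$. This maps $\mathbb G(2n,1/2)$ to $\mathcal G$. It maps the planted graph to $\mathcal G+\theta1_S$, up to negligible total variation. Now accept with probability approximately $\psi$ and apply $\mathrm{PC}(\alpha)$.
\end{proof}

\subsubsection{Efficient tests see only low moments}

\begin{lemma}[rare events stay rare]\label{lem:rare}
Let $f$ be an efficient test with values in $[0,1]$, let $\|T\|_\infty\le\theta/2$, and let $c$ be a constant. Then
\[
\E f(G+T_S)\le11\,\big(\E f(G)+n^{-c}\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $a_{ij}=T_{ij}/\theta\in[-\frac12,\frac12]$. For a vector $y$ indexed by pairs, define
\[
h(y)=\E_{\pi,G}\,f\Big(\big(a_{ij}\,y_{\{\pi(i),\pi(n+j)\}}+(1-a_{ij}^2)^{1/2}G_{ij}\big)_{i,j}\Big),
\]
where $\pi$ is a uniform permutation of $[2n]$. This is an efficient test, and it is invariant under permutations of $[2n]$. Moreover $\E h(\mathcal G)=\E f(G)$, and $\E h(\mathcal G+\theta1_{S_0})=\E f(G+T_S)$ for every fixed $k$-set $S_0$.

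Fix $\pi$ and two vectors $y,y'$. The corresponding arguments of $f$ are Gaussian with the same covariance. Since $a_{ij}^2/(1-a_{ij}^2)\le1/3$, their likelihood ratio has second moment at most $\exp(\|y-y'\|_2^2/3)$. The Cauchy--Schwarz inequality, the bound $f^2\le f$, and Jensen's inequality in $\pi$ give
\begin{equation}\label{eq:harnack}
h(y)\le h(y')^{1/2}\exp\big(\|y-y'\|_2^2/6\big).
\end{equation}

Let $\beta=20(\E f(G)+n^{-c})$, and let $\psi$ be $h/\beta-1$ clipped to $[0,1]$. This test is efficient because $\beta\ge n^{-c}$. By Markov's inequality, $\E\psi(\mathcal G)\le0.05$. By Lemma \ref{lem:gauss}, the set $\mathcal H=\{h\le2\beta\}$ therefore contains $\mathcal G+\theta1_S$ with probability at least $0.6$. By invariance the same holds for $Y=\mathcal G+\theta1_{S_0}$.

For a Gaussian vector $Y$ with identity covariance and any Borel set $\mathcal H$, Maurey's inequality \cite{maurey} states that $\E\exp(\mathrm{dist}(Y,\mathcal H)^2/4)\le1/\Pb[Y\in\mathcal H]$. Together with \eqref{eq:harnack} this gives $\E h(Y)\le\sqrt{2\beta}/0.6$. Finally, $\sqrt{40}/0.6<11$.
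\end{proof}

Let $H_\mu$ be the orthonormal Hermite polynomials on $\R^{n\times n}$, indexed by multi-indices $\mu$. For a fixed matrix $X$,
\begin{equation}\label{eq:hermite}
\E H_\mu(G+X)=X^\mu/\sqrt{\mu!}.
\end{equation}

\begin{lemma}\label{lem:poly}
For every $d$ there is a constant $C_d$ such that $\E p(G+T_S)^2\le C_d\,\E p(G)^2$ whenever $\|T\|_\infty\le1$ and $p$ is a polynomial of degree at most $d$.
\end{lemma}

\begin{proof}
Expand $p^2$ in Hermite polynomials. By \eqref{eq:hermite}, Cauchy--Schwarz and the multinomial theorem,
\[
\E p(G+T_S)^2\le\big(\E p(G)^4\big)^{1/2}\Big(\sum_{j\le2d}\frac{\E\langle T_S,T_{S'}\rangle^j}{j!}\Big)^{1/2},
\]
where $S'$ is an independent copy of $S$. By hypercontractivity the first factor is at most $3^d\,\E p(G)^2$. Next, $|\langle T_S,T_{S'}\rangle|\le|S\cap S'|^2$. The $j$th factorial moment of $|S\cap S'|$ is at most $(k^2/2n)^j\le1$, so the second factor is bounded in terms of $d$.
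\end{proof}

\begin{lemma}\label{lem:lowdeg}
Fix $d$. Let $f$ be an efficient test, and let $f_d$ be its Hermite expansion truncated at degree $d$. Then, uniformly over $\|T\|_\infty\le n^{-\gamma}$,
\[
\E f(G+T_S)=\E f_d(G+T_S)+O(n^{-\gamma d/8}).
\]
\end{lemma}

\begin{proof}
Let $\tau=n^{-\gamma/2}$ and $Y=G+\tau^{-1}T_S$. Note that $\|T/\tau\|_\infty\le\theta/2$. Let $U_\tau f(y)=\E f(\tau y+\sqrt{1-\tau^2}\,G')$ be the Ornstein--Uhlenbeck operator, and put $g=U_\tau(f-f_d)$. The error to be bounded equals $\E g(Y)$.

Since $U_\tau H_\mu=\tau^{|\mu|}H_\mu$, we have $\E g(G)^2\le\tau^{2d}$. Also $|U_\tau f|\le1$, and $U_\tau f_d$ is a polynomial of degree at most $d$ with Gaussian $L^2$ norm at most $1$. Lemma \ref{lem:poly} gives $\E g(Y)^2\le2+2C_d$.

The function $u=\min(|g|,1)$ is an efficient test, because the $n^{O(d)}$ coefficients of $f_d$ can be built in. It satisfies $\E u(G)\le\tau^d$. Lemma \ref{lem:rare} with $c=\gamma d/2$ gives $\E u(Y)\le16\tau^{d/2}$. Since $\Pb[|g(Y)|>1]\le\E u(Y)$, we conclude that
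\[
\E|g(Y)|\le\E u(Y)+\big(\E g(Y)^2\big)^{1/2}\big(\E u(Y)\big)^{1/2}=O(\tau^{d/4}).\qedhere
\]
\end{proof}

\subsubsection{Exchanging the cores}

Let $\Gamma$ be a standard Gaussian $k\times k$ matrix.

\begin{lemma}\label{lem:core}
For every fixed $d$, the moments of degree at most $d$ of a core $P$ and of $\Gamma$ differ by a uniformly negligible amount. Moreover, $\Pb[\|P\|_\infty>n^\gamma/4]$ is negligible.
\end{lemma}

\begin{proof}
Let $R$ be one Kac step and let $j\le d$. The matrix $A_j=\E R^{\otimes j}$ is an average of orthogonal projections, so it is positive semidefinite. Let $\Pi_j$ be the projection onto the $SO(k)$-invariant tensors, that is, the Haar average of $O^{\otimes j}$.

Kac's walk on $L^2(SO(k))$ has spectral gap $\frac{k+2}{2k(k-1)}\ge\frac1{2k}$ \cite{maslen,ccl}, and every irreducible representation occurs in $L^2(SO(k))$. With $s=\lceil k\log^2n\rceil$ we get $\|A_j^s-\Pi_j\|\le e^{-(\log^2n)/2}$. Now
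\[
\E P^{\otimes j}=A_j^s\,\E[B_k^{\otimes j}]\,A_j^s,\qquad \E\Gamma^{\otimes j}=\Pi_j\,\E[B_k^{\otimes j}]\,\Pi_j,
\]
and $\E\|B_k\|^j\le n^{O(d)}$. This proves the first claim. The second follows from Markov's inequality with a fixed moment of arbitrarily high order.
\end{proof}

Let $Z^*$ be a layer in which every core is replaced by an independent copy of $\Gamma$.

\begin{lemma}\label{lem:exchange}
$G+4Z\approx G+4Z^*$.
\end{lemma}

\begin{proof}
Fix $d$ and replace the $N\le n^3$ cores one at a time. At one step, average the test over the other blocks and call the result $f$. By \eqref{eq:block}, the current block contributes $T_S$, where
\[
T_{ij}=4(qN)^{-1/2}\sigma_i\sigma_{n+j}V_{\ell(i),\ell(j)}
\]
and $V$ is either $P$ or $\Gamma$. In both cases $T$ is independent of $S$.

If $\|V\|_\infty\le n^\gamma/4$, then $\|T\|_\infty\le n^{-\gamma}$. Lemma \ref{lem:lowdeg} and \eqref{eq:hermite} then give
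\[
\E_{G,S}f(G+T_S)=p_\sigma(V)+O(n^{-\gamma d/8}),
\]
where $p_\sigma$ is a polynomial of degree at most $d$ whose coefficients have absolute sum $n^{O(d)}$. It is the same polynomial for both choices of $V$.

The event $\|V\|_\infty>n^\gamma/4$ has negligible probability. Since $\E p_\sigma(V)^2\le n^{O(d)}$, this event also contributes negligibly to $\E p_\sigma(V)$. By Lemma \ref{lem:core}, $\E p_\sigma(P)-\E p_\sigma(\Gamma)$ is negligible. The total change over all steps is thus $O(n^{3-\gamma d/8})$, and $d$ was arbitrary.
\end{proof}

\subsubsection{Removing the noise}

Call the sets and signs of the blocks their \emph{positions}.

\begin{lemma}\label{lem:cov}
Given the positions, $Z^*$ is a centered Gaussian matrix. For every fixed $0<\delta<1$, its covariance operator $\Sigma$ on $\R^{n\times n}$ satisfies $\|\Sigma-I\|\le\delta$ except with negligible probability.
\end{lemma}

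\begin{proof}
We have $\Sigma=(qN)^{-1}\sum_{l\le N}W_l$, where the $W_l$ are independent copies of $W=(M_3M_3^T)\otimes(M_1^TM_1)$. Averaging over the signs removes all off-diagonal entries, so $\E W=qI$.

The norm $\|M_3M_3^T\|$ is the largest number of elements of $S\cap[n]$ that share a label, and similarly for $M_1$. Each such count is hypergeometric with mean at most $1$, so it is at least $u$ with probability at most $1/u!$. Hence $\|W\|\le\log^2n$ except with negligible probability, and always $\|W\|\le k^2$. Replace $W$ by zero when $\|W\|>\log^2n$. This changes the sum with negligible probability and changes $\E W$ negligibly.

The matrix Chernoff inequality \cite{tropp} applies to a sum of independent positive semidefinite $D\times D$ matrices of norm at most $R$. If the mean of the sum has spectrum in $[\mu_-,\mu_+]$ and $0<u<1$, then the sum has spectrum in $[(1-u)\mu_-,(1+u)\mu_+]$ except with probability $2D\exp(-u^2\mu_-/3R)$. Take $D=n^2$, $R=\log^2n$, $u=\delta/2$ and $\mu_\pm=(1+o(1))qN$, and recall that $qN\ge n^{4\gamma}$.
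\end{proof}

\begin{proposition}\label{prop:stack}
Let $F$ be a stack, $F^+=F+2^{-J}Z_J^*$ and $F^*=\sum_{j=0}^J2^{-j}Z_j^*$. Then $F^+\approx F^*$.
\end{proposition}

\begin{proof}
Put $Y_j=\sum_{i<j}2^{-i}Z_i+\sum_{i=j}^J2^{-i}Z_i^*$, so that $Y_0=F^*$ and $Y_J=F^+$. Let $j<J$. Both $Y_j$ and $Y_{j+1}$ contain the term $2^{-j-1}Z_{j+1}^*$. By Lemma \ref{lem:cov}, outside a negligible event we can write
\[
Z_{j+1}^*=\tfrac12G+(\Sigma-\tfrac14I)^{1/2}G',
\]
where the standard Gaussian matrices $G,G'$ are independent of the positions. Then
\[
Y_j=2^{-j-2}(G+4Z_j^*)+R_j,\qquad Y_{j+1}=2^{-j-2}(G+4Z_j)+R_j.
\]
Here $R_j$ is independent of $(G,Z_j,Z_j^*)$. It can be sampled in polynomial time, because $\Sigma-\frac14I$ is a well-conditioned $n^2\times n^2$ matrix computed from the positions. Apply Lemma \ref{lem:exchange} to the test $y\mapsto\E f(2^{-j-2}y+R_j)$, and sum over $j$.
\end{proof}

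\subsubsection{From roughly isotropic matrices to Haar measure}

Give the space $\so$ of skew-symmetric matrices the Frobenius inner product. Let $\Xi\in\so$ have independent $\mathcal N(0,1)$ entries above the diagonal. Call $\xi$ \emph{$\delta$-isotropic} if it has the law of $\Sigma^{1/2}\Xi/\sqrt n$ for a self-adjoint operator $\Sigma$ on $\so$ with $\|\Sigma-I\|\le\delta$. The next statement uses no hardness assumption.

\begin{proposition}\label{prop:mix}
There are absolute constants $t,\delta,c\in(0,1)$ with the following property. If $n\ge4$ and $\xi_1,\dots,\xi_r$ are independent and $\delta$-isotropic, then $e^{t\xi_r}\cdots e^{t\xi_1}$ can be coupled with a Haar matrix $O\in SO(n)$ so that
\[
\E\|e^{t\xi_r}\cdots e^{t\xi_1}-O\|_F\le\pi\sqrt n\,(1-c)^r.
\]
\end{proposition}

\begin{proof}
The Riemannian distance between $X,X'\in SO(n)$ is the least $\|\Omega\|_F$ over $\Omega\in\so$ with $X'=e^\Omega X$. It lies between $\|X-X'\|_F$ and $\pi\sqrt n$. Haar measure is stationary for each step $X\mapsto e^{t\xi}X$. So it suffices to couple one step from $X$ and from $X'$ in such a way that the expected distance shrinks by the factor $1-c$.

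Take a minimizing $\Omega$ and write $V=\Sigma^{1/2}$, so that $\|V-I\|\le\delta$. For $0\le s\le1$ put
\[
\Xi_s=e^{s\Omega/2}\,\Xi\,e^{-s\Omega/2},\qquad \xi_s=V\Xi_s/\sqrt n,\qquad Y_s=e^{t\xi_s}e^{s\Omega}X.
\]
Each $\Xi_s$ has the law of $\Xi$, so $(Y_0,Y_1)$ is a coupling. The distance between $Y_0$ and $Y_1$ is at most $\int_0^1\|\dot Y_s\|_F\,ds$.

\emph{The speed of the path.} Fix $s$, and let $a$ be the skew-adjoint operator $[t\xi_s,\cdot\,]$ on $\so$. Differentiate the exponential, and multiply $\dot Y_s$ by $e^{-t\xi_s/2}$ on the left and by $(e^{s\Omega}X)^{-1}e^{-t\xi_s/2}$ on the right. This gives
\[
\|\dot Y_s\|_F=\Big\|\int_{-1/2}^{1/2}e^{ua}(t\dot\xi_s)\,du+e^{a/2}\Omega\Big\|_F.
\]
Since $\dot\Xi_s=[\Omega,\Xi_s]/2$, we have
\[
t\dot\xi_s=-\tfrac12a\Omega+t\eta,\qquad \eta=\frac{(V-I)[\Omega,\Xi_s]-[\Omega,(V-I)\Xi_s]}{2\sqrt n}.
\]
The term $-\frac12a\Omega$ contributes $-\frac12(e^{a/2}-e^{-a/2})\Omega$ to the integral. Each $e^{ua}$ is an isometry, so
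\begin{equation}\label{eq:speed}
\|\dot Y_s\|_F\le\|\cosh(a/2)\Omega\|_F+t\|\eta\|_F.
\end{equation}

\emph{Second moments.} From $\E\,\Xi\Xi^T=(n-1)I$ and $\E\,\Xi\Omega\Xi=-\Omega$ we get $\E\|[\Omega,\Xi]\|_F^2=2(n-2)\|\Omega\|_F^2$. For an operator $C$ on $\so$, the quantity $\E\|[\Omega,C\Xi]\|_F^2$ is twice the squared Hilbert--Schmidt norm of $[\Omega,\cdot\,]\circ C$. It therefore lies between $s_{\min}(C)^2$ and $\|C\|^2$ times $2(n-2)\|\Omega\|_F^2$. For $\delta\le1/2$ this yields
\[
\E\|\eta\|_F^2\le2\delta^2\|\Omega\|_F^2,\qquad \E\|a\Omega\|_F^2\ge\tfrac12t^2\|\Omega\|_F^2.
\]
Since $\Sigma\preceq2I$, the matrix $\sqrt{2/n}\,\Xi$ has the law of $\xi_s$ plus an independent centered Gaussian matrix. Jensen's inequality and the standard bound $\E\|\Xi\|^4=O(n^2)$ give $\E\|\xi_s\|^4\le C_0$ for an absolute constant $C_0\ge1$. Thus $\E\|a^2\Omega\|_F^2\le16C_0t^4\|\Omega\|_F^2$.

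\emph{Contraction.} The spectrum of $a$ is imaginary, and $\cos^2(x/2)\le1-x^2/4+x^4/48$ for all real $x$. Therefore
\[
\E\|\cosh(a/2)\Omega\|_F^2\le\Big(1-\frac{t^2}8+\frac{C_0t^4}3\Big)\|\Omega\|_F^2\le\Big(1-\frac{t^2}{16}\Big)\|\Omega\|_F^2
\]
for $t^2=3/(16C_0)$. Choose $\delta=t/100$. Then \eqref{eq:speed} gives
\[
\E\|\dot Y_s\|_F\le\Big(1-\frac{t^2}{32}+\sqrt2\,t\delta\Big)\|\Omega\|_F\le\Big(1-\frac{t^2}{64}\Big)\|\Omega\|_F.
\]
Integrate over $s$ and take $c=t^2/64$.
\end{proof}

\subsubsection{Completing the proof}

Let $f$ be an efficient test that is $n2^{2b}$-Lipschitz in the Frobenius norm. We first show that $\E f(M)-\E f(G)$ is negligible. Write $M=\Psi(F_1,\dots,F_{2\lambda},B_n)$, where $\Psi$ is the polynomial map of Steps 3 and 4. We make four replacements.

\emph{(i) Replace each $F_i$ by $F_i^+$.} Except with negligible probability, all the stacks, the added layers $Z_J^*$ and $B_n$ have norm at most $n^6$. On this range $\Psi$ is $n^{O(\lambda^2)}$-Lipschitz. So $f$ changes by at most $2^{2b}n^{O(\lambda^2)}2^{-J}$, which is negligible because $J=\lambda^3$.

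\emph{(ii) Replace each $F_i^+$ by $F_i^*$, one at a time.} After averaging over the other arguments, $f\circ\Psi$ is an efficient test of the current argument. By Proposition \ref{prop:stack} the change is negligible.

Now condition on all positions, and take $\delta$ from Proposition \ref{prop:mix}. By Lemma \ref{lem:cov}, outside a negligible event the matrices $F_i^*/\sqrt\kappa$ are independent and Gaussian, with covariances within $\delta$ of the identity. The functionals $Y\mapsto(Y_{uv}-Y_{vu})/\sqrt2$, $u<v$, are orthonormal. Hence each $\xi(F_i^*)$ is $\delta$-isotropic.

\emph{(iii) Replace $\mathrm{Exp}$ by the exponential.} By Gaussian concentration, $\|\xi(F_i^*)\|=O(1)$ except with negligible probability. Each Taylor remainder then has norm at most $O(1)^\lambda/\lambda!$, and the exponentials are orthogonal. The product changes by at most $n^{O(1)}e^{-\lambda}$.

\emph{(iv) Replace the two products of exponentials by independent Haar matrices $O_1,O_2$.} By Proposition \ref{prop:mix}, the expected change in Frobenius norm is at most $n^{O(1)}(1-c)^\lambda$.

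Since $\lambda=b^2$, the last two errors remain negligible after multiplication by $n2^{2b}$. We have arrived at $O_1B_nO_2$, which has the law of $G$.

It remains to deal with rounding. Let $\mathcal D$ be a polynomial-size circuit with output in $\{0,1\}$. Put $f(Y)=\E\,\mathcal D([Y+\zeta]_b)$, where $\zeta$ is uniform on $[-2^{-2b},2^{-2b}]^{n\times n}$. Let $\varphi:\R\to[0,1]$ equal $1$ within distance $2^{-2b}$ of a rounding boundary, equal $0$ beyond twice that distance, and be linear in between. Put $g(Y)=\min(1,\sum_{i,j}\varphi(Y_{ij}))$.

Both $f$ and $g$ are efficient and $n2^{2b}$-Lipschitz, and $|f(Y)-\mathcal D([Y]_b)|\le g(Y)$. The mean $\E g(G)=O(n^22^{-b})$ is negligible, and hence so is $\E g(M)$. Therefore $\mathcal D$ has negligible advantage.

The proof for $Q$ is the same with $\lambda$ stacks and without $B_n$; the last step uses that an entry of $O$ has density $O(\sqrt n)$. The final claim of the theorem follows from Lemma \ref{lem:cost} by taking $\alpha$ close to $1/2$. \qed

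\subsection{Proofs of Theorem \ref{thm:alg} and Corollary \ref{cor:natural}}

Apply Theorem \ref{thm:main} to one square matrix at a time. This shows that the whole collection of rounded matrices is indistinguishable from its Gaussian counterpart. In particular, in both cases an entry is clipped only with negligible probability.

Now answer the requests of $\mathcal A$ using the rounded matrices. This moves each coordinate of an answer by at most $\sqrt n\,2^{-b}$. Because of the uniform errors, the law of an answer changes by at most $n^{3/2}2^{-b/2}$ in total variation. The sum over all requests is negligible. The simulated algorithm, with the dataset built in and followed by the success criterion, is a polynomial-size circuit that reads only the rounded matrices. This proves Theorem \ref{thm:alg}.

For the corollary, choose the parameters so that $M$ has a linear circuit with at most $n^{3/2+\epsilon}$ gates. The given circuits then always reject $[M]_b$. By Theorem \ref{thm:main} they accept $[G]_b$ with negligible probability. \qed

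\end{document}
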